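# Rate-Optimal ARMA Graph Filtering for Every Message Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autoregressive moving average (ARMA) graph filters implement a rational frequency response through exchanges between neighbors. The parallel filter of Isufi, Loukas, Simonetto and Leus sends $K$ numbers per node and round for $K$ poles, and needs all poles to lie outside the unit disc. For every real rational response and every number $m$ of messages per round, we determine the best convergence rate that a linear universal filter can guarantee when the graph changes arbitrarily. With one message, the known pole condition is necessary and sufficient, and the rate of the parallel filter can be approached for any $K$. With two messages, every response without poles on the spectral interval can be implemented, and Tikhonov denoising of any order reaches the best rate possible with unlimited messages. The converse allows unbounded memory and time-varying coefficients, and holds already for unweighted regular graphs. We also determine exactly how much a filter can be accelerated on fixed graphs while remaining stable on changing ones.

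## I. Introduction

Graph filters reweight the graph Fourier coefficients of a signal and are a basic tool for denoising, interpolation and learning on networks [1]. In a distributed setting, a filter should converge quickly, communicate little, and remain stable when the links change.

Isufi, Loukas, Simonetto and Leus [2], extending [3], addressed these goals with ARMA recursions that are *universal*: their coefficients do not depend on the graph. Scale the spectrum to $[-1,1]$. Their main result [2, Thms. 1–2] states that $K$ parallel first-order recursions implement

$$H(\lambda)=c+\sum_{k=1}^K\frac{r_k}{\lambda-p_k}\qquad\text{provided that all } |p_k|>1. \tag{1}$$

The state contracts by the factor $\max_k1/|p_k|$ per round, whatever the sequence of graphs.

On a *fixed* graph, the pole restriction can be removed by polynomial preconditioning, as shown by Emirov, Cheng, Jiang and Sun [4], and Chebyshev iteration [5] gives the best rate. These analyses use the same matrix in every round. Richardson iteration with a complex parameter [6], [7] also removes the restriction. It tolerates changing graphs, but takes a separate recursion for each pole.

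For changing operators, the closest limit we know is due to Lessard and Seiler [8]. They showed that gradient descent is optimal among time-invariant algorithms for sector-bounded gradients, which in our setting corresponds to one real pole. Related bounds exist for decentralized optimization [9], [10], while consensus can still be accelerated if the network changes slowly [11]. These results do not determine the best rate for several, possibly complex, poles, or its dependence on communication.

We make two contributions.

*(i) The optimal rate for every message budget (Sections III and IV).* We give a formula for the best rate with $m$ messages per round, periodic filters that approach it, and a converse for all linear universal filters. One message suffices for the whole range and rate of (1), and two remove the pole restriction. A logarithmic number of messages, independent of $K$, comes within a factor two of the best exponent, and this order is necessary in the worst case.

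*(ii) The cost of acceleration (Section V).* We find the exact trade-off between the rate on fixed graphs and the rate on changing graphs.

**Notation and terminology.** Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathrm i$ is the imaginary unit. A *message* is one real number broadcast by every node, so a complex number counts as two. Constants $C$ may change from line to line, but never depend on the graphs or their size.

## II. Preliminaries

**Graphs and responses.** As in [2], a graph on $N$ nodes is represented by a real symmetric local matrix $\mathbf L$. We shift and scale it so that $\|\mathbf L\|\le1$. The main example is $\mathbf L=\mathbf L_{\rm n}-\mathbf I$, with $\mathbf L_{\rm n}$ the normalized Laplacian. Any sequence $\mathbf L_0,\mathbf L_1,\dots$ of real symmetric contractions of a common size is *admissible*.

Throughout, $H$ is a real rational function with $c=H(\infty)$ finite. It has $K\ge1$ poles, counted with multiplicity. None lies in $[-1,1]$, as is necessary for $H(\mathbf L)$ to be always defined. We write $H_0=H-c$, and $P$ for the set of distinct poles with $\operatorname{Im}p\ge0$.

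**Distributed filters.** In round $t\ge0$, a *filter with $m$ messages* receives an input $\mathbf x_t\in\mathbb R^N$, broadcasts $\mathbf U_t\in\mathbb R^{N\times m}$, and obtains

$$\mathbf V_t=\mathbf L_t\mathbf U_t .$$

Each column of $\mathbf U_t$ is a real linear combination of $\mathbf x_0,\dots,\mathbf x_t$ and the columns of $\mathbf V_0,\dots,\mathbf V_{t-1}$. The output $\mathbf z_{t+1}$ is such a combination too, and may also use $\mathbf V_t$. The coefficients may depend on $t$ in any way, but not on the graphs or the node.

This class includes momentum, restarts, inner iterations, and both recursions of [2] started from zero. An output that is valid only once per period is held in between. Every filter has the form

$$\mathbf z_{t+1}=\sum_{s=0}^tG_{t,s}(\mathbf L_s,\dots,\mathbf L_t)\,\mathbf x_s,$$

with noncommutative polynomials $G_{t,s}$. We put $g_{t,s}(\lambda)=G_{t,s}(\lambda,\dots,\lambda)$.

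**Convergence exponents.** A filter *implements* $H$ if $\mathbf z_t\to H(\mathbf L)\mathbf x$ whenever $\mathbf L_t\equiv\mathbf L$ and $\mathbf x_t\equiv\mathbf x$. It has *robust exponent* $\gamma>0$ if

$$\|G_{t,s}(\mathbf L_s,\dots,\mathbf L_t)\|\le Ce^{-\gamma(t-s)} \tag{2}$$

for all $s\le t$ and all admissible sequences. It has *static exponent* $\sigma>0$ if (2) holds with $\sigma$ for constant sequences. For the parallel filter (1), both exponents equal $\min_k\log|p_k|$.

## III. ARMA Graph Filters with $m$ Messages

### A. First-order building blocks

For an angle $h\in[0,\pi/2]$, let

$$W_h(\lambda)=\cos h-\mathrm i\lambda\sin h=e^{-\mathrm ih}\frac{1+\lambda}2+e^{\mathrm ih}\frac{1-\lambda}2,$$

and let $w_h(\lambda)=\max\{|W_h(\lambda)|,|W_h(\bar\lambda)|\}$. The first entry is the larger when $\operatorname{Im}\lambda\ge0$. By the triangle inequality,

$$w_h(\lambda)\le a(\lambda):=\frac{|\lambda+1|+|\lambda-1|}2 . \tag{3}$$

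Since $a=1$ on $[-1,1]$, every $W_h(\mathbf L_t)$ is a contraction.

For $p\in P$ we have $a(p)>1$. Define the *angle of the pole* by $\vartheta(p)=\frac12\arg\frac{1+p}{1-p}\in(0,\pi/2]$. The law of cosines gives

$$w_h(p)^2=a(p)^2-|1-p^2|\sin^2(h-\vartheta(p)). \tag{4}$$

In particular, for $h=\vartheta(p)$ the recursion

$$\mathbf y_{t+1}=\frac{W_h(\mathbf L_t)\mathbf y_t+\mathrm i\,r\sin h\;\mathbf x_t}{W_h(p)} \tag{5}$$

has response $r/(\lambda-p)$ and contracts by $1/a(p)$ in every round. This is the optimal Richardson iteration of [6], [7]. For real $p$ it is the ARMA$_1$ filter of [2]. For nonreal $p$ it is faster, because then $a(p)>|p|$.

### B. The optimal exponent

A step with $W_h$ costs two messages, and multiplying a real signal by $\mathbf L_t$ costs one. Accordingly, a *configuration* $\omega$ is a list of $\lfloor m/2\rfloor$ angles, and its *gain* is

$$w_\omega(\lambda)=\begin{cases}\max\{1,\ w_h(\lambda):h\in\omega\},&m\text{ even},\\ \max\{1,\ |\lambda|,\ w_h(\lambda):h\in\omega\},&m\text{ odd}.\end{cases}$$

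Define

$$\gamma_m=\max_\mu\ \min_{p\in P}\ \sum_\omega\mu(\omega)\log w_\omega(p), \tag{6}$$

where $\mu$ ranges over finitely supported probability distributions on configurations. The vectors $(\log w_\omega(p))_{p\in P}$ form a compact set. By Carathéodory's theorem, the maximum is therefore attained with at most $K+1$ configurations.

**Theorem 1.** *Let $m\ge1$.*

*(i) If a filter with $m$ messages implements $H$ and has robust exponent $\gamma$, then $\gamma\le\gamma_m$. This holds even if both properties are required only for the matrices $\mathbf L_{\rm n}-\mathbf I$ of connected, simple, regular graphs.*

*(ii) Let $0<\gamma<\gamma_m$. For every sufficiently large $T$, there is a $T$-periodic filter with $m$ messages and $O(K+m)$ stored numbers per node that implements $H$ with robust exponent $\gamma$. It passes one graph signal $\mathbf y_{jT}$ from each period to the next, and outputs the latest such signal plus $c\mathbf x_t$. For every initial state and every reference pair $(\mathbf L,\mathbf x)$,*

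$$\|\mathbf y_{(j+1)T}-H_0(\mathbf L)\mathbf x\|\le e^{-\gamma T}\|\mathbf y_{jT}-H_0(\mathbf L)\mathbf x\|+C\Delta, \tag{7}$$

*where $\Delta=\max_{jT\le t<(j+1)T}\big(\|\mathbf L_t-\mathbf L\|\|\mathbf x\|+\|\mathbf x_t-\mathbf x\|\big)$ and $C$ does not depend on $T$.*

(See the appendix for the proof.)

With $\Delta=0$, inequality (7) gives linear convergence from any initial state. In general, it bounds the tracking error in terms of the variation of the graph and the signal.

The filter first shrinks its state, and with it the error. It then restores the useful signal through contractions, which do not enlarge the error but amplify the component of a pole $p$ by up to $w_\omega(p)$ per round. One contraction serves many poles at once, and this saves messages. The distribution $\mu$ divides the period among the configurations.

## IV. Filter Design

### A. Choosing the number of messages

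Let $\gamma_\infty=\min_{p\in P}\log a(p)$. Put $p\in P$ in *class* $j\ge0$ if $2^{-j-2}\pi<\vartheta(p)\le2^{-j-1}\pi$. For each nonempty class, let $\ell_j$ be the least value of $\log a(p)$ in it, and set $S=\sum_j1/\ell_j$.

**Theorem 2.** *The optimal exponents satisfy:*

*(i) $\gamma_1=\max\{0,\ \min_{p\in P}\log|p|\}$.*

*(ii) $\gamma_m\le\gamma_\infty$ for every $m$, with equality if $m\ge K$.*

*(iii) For $m\ge2$,*

$$\frac12\min\Big\{\gamma_\infty,\frac{\lfloor m/2\rfloor}S\Big\}\le\gamma_m\le\min\Big\{\gamma_\infty,\frac{7\lceil m/2\rceil}S\Big\}.$$

(See the appendix for the proof.)

By (i), the pole condition in (1) describes exactly what can be done with one message, and one message approaches the rate for which (1) uses $K$. By (iii), $\gamma_2>0$ for every $H$. By (ii), for simple poles no filter has a larger robust exponent than a bank of recursions (5).

**Remark 1.** Setting $h=0$ in (4) gives

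$$|1-p^2|\sin^2\vartheta(p)=a(p)^2-1. \tag{8}$$

Since $|1-p^2|\le a(p)^2$, it follows that $a(p)\cos\vartheta(p)\le1$. All pole angles are thus at least $\vartheta_0=\arccos e^{-\gamma_\infty}$, and the number of nonempty classes is at most

$$\Lambda=1+\Big\lfloor\log_2\frac{\pi}{2\vartheta_0}\Big\rfloor=\tfrac12\log_2\frac1{\gamma_\infty}+O(1)\qquad(\gamma_\infty\to0).$$

Hence $2\Lambda$ messages give $\gamma_m\ge\gamma_\infty/2$, however large $K$ is.

This order cannot be improved. On the ellipse $a(p)=e^{\gamma_\infty}$, the angle takes every value in $[\vartheta_0,\pi/2]$. Placing a conjugate pair of poles there in each class gives $S=\Lambda/\gamma_\infty$, and so $\gamma_m\le7\lceil m/2\rceil\gamma_\infty/\Lambda$.

### B. Tikhonov denoising

The minimizer of $\|\mathbf z-\mathbf x\|^2+\nu\,\mathbf z^\top\mathbf L_{\rm n}^K\mathbf z$ is $H(\mathbf L)\mathbf x$, where $H(\lambda)=1/(1+\nu(\lambda+1)^K)$. The parallel filter is stable only if $2\nu^{1/K}\cos(\pi/K)<1$ [2, Sec. IV-B]. This fails whenever $K\ge3$ and $\nu\ge1$.

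**Corollary 1.** *For every $K\ge1$ and $\nu>0$, two messages are optimal for Tikhonov denoising. With $\delta=\nu^{-1/K}$,*

$$\gamma_2=\gamma_\infty=\log\frac{\delta+\sqrt{4-4\delta\cos(\pi/K)+\delta^2}}2 .$$

*Proof.* The poles in $P$ have the form $p=-1+\delta e^{\mathrm i\phi}$ with $\phi_1\le\phi\le\pi$, where $\phi_1=\pi/K$. Let $p_1$ be the pole with $\phi=\phi_1$, and take $h=\vartheta(p_1)$. Then $2h=\phi_1-\arg(1-p_1)\ge\phi_1$. Since $W_h(p)=e^{\mathrm ih}-\mathrm i\delta e^{\mathrm i\phi}\sin h$,

$$w_h(p)^2=1+\delta^2\sin^2h+2\delta\sin h\,\sin(\phi-h).$$

Moreover, $|\tfrac{\phi+\phi_1}2-h|\le\pi/2$, so

$$\sin(\phi-h)-\sin(\phi_1-h)=2\cos\big(\tfrac{\phi+\phi_1}2-h\big)\sin\tfrac{\phi-\phi_1}2\ge0 .$$

Thus $w_h(p)\ge w_h(p_1)=a(p_1)$ for every pole, and $\gamma_2\ge\log a(p_1)\ge\gamma_\infty\ge\gamma_2$. ∎

For example, when $K=3$ and $\nu=1$, the optimal contraction factor is $\sqrt3-1\approx0.732$ per round.

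## V. Acceleration on Fixed Graphs

A filter may converge faster on a fixed graph than its robust exponent guarantees. Define $\eta>0$ by $\cosh\eta=e^{\gamma_\infty}$. This is the classical Chebyshev exponent. For $0\le\kappa\le1$, let

$$\Psi(\kappa)=\sup_{u\ge0}(\kappa u-\log\cosh u)=\tfrac12\big[(1+\kappa)\log(1+\kappa)+(1-\kappa)\log(1-\kappa)\big].$$

In this section the number of messages is finite but not prescribed.

**Theorem 3.** *(i) If a filter implements $H$ with static exponent $\sigma$ and robust exponent $\gamma$, then $\sigma\le\eta$. If also $\sigma\ge\eta\tanh\eta$, then*

$$\gamma\le\sigma-\Psi(\sigma/\eta). \tag{9}$$

*(ii) Let $\eta\tanh\eta\le\sigma\le\eta$ and $\gamma=\sigma-\Psi(\sigma/\eta)>0$. There are periodic filters implementing $H$ whose static and robust exponents are arbitrarily close to $\sigma$ and $\gamma$.*

(See the appendix for the proof.)

The right side of (9) decreases from $\gamma_\infty$ at $\sigma=\eta\tanh\eta$ to $\eta-\log2$ at $\sigma=\eta$. This has three consequences.

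First, some acceleration costs nothing in the robust exponent. For poles near the interval, $\eta\tanh\eta\sim2\gamma_\infty$. Thus the static exponent of (1) can be roughly doubled even when all poles are real.

Second, if $a(p)>5/4$ for all poles, the full Chebyshev exponent can be approached with a robust exponent bounded away from zero.

Third, $\Psi(\kappa)\ge\kappa^2/2$ shows that every filter with a positive robust exponent has $\sigma<2\eta^2$. As $\eta\to0$, the best such static exponent is asymptotic to $2\eta^2\sim4\gamma_\infty$. Stability on changing graphs then limits the speed-up over (5) to a factor of four.

## VI. Conclusions

Formula (6) gives the best robust exponent of a linear universal filter for every rational response and message budget. Formula (9) gives the price of acceleration on fixed graphs. In general these optima are approached by lengthening the period, so the output is refreshed less often. We have not determined the trade-off of Theorem 3 for a prescribed $m$, and the converses do not cover nonlinear or graph-dependent algorithms.

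## Appendix

### Proof of Theorem 1(ii)

In this proof, constants do not depend on $T$.

**Tags.** Let $q$ be the denominator of $H$ in lowest terms. Let $\mathcal R$ be the complex space of rational functions with denominator $q$ and numerator of degree less than $K$, equipped with any norm. For $f\in\mathcal R$, put

$$\operatorname{res}f=\lim_{\lambda\to\infty}\lambda f(\lambda),\qquad Jf=\lambda f-\operatorname{res}f\in\mathcal R .$$

Partial fractions give $\mathcal R=\bigoplus_p\mathcal R_p$, summed over all distinct poles. On $\mathcal R_p$, the operator $J$ is a single Jordan block with eigenvalue $p$. Let $E_p$ be the projection onto $\mathcal R_p$. For $p\in P$, set $\Pi_p=E_p$ if $p$ is real and $\Pi_p=2E_p$ otherwise. Taking real parts of coefficients, every real $f$ equals $\sum_{p\in P}\operatorname{Re}\Pi_pf$.

To each stored signal $\mathbf y$ we attach a *tag* $f\in\mathcal R$, fixed at design time. Its *error* is $\mathbf e=\mathbf y-f(\mathbf L)\mathbf x$. Linear combinations and real parts act on signals, tags and errors alike. A *shift* in round $t$ is the map

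$$(\mathbf y,f)\mapsto\big(\mathbf L_t\mathbf y-(\operatorname{res}f)\mathbf x_t,\ Jf\big).$$

It costs one message if the signal and tag are real, and two otherwise. The new error is

$$\mathbf L_t\mathbf e+(\mathbf L_t-\mathbf L)f(\mathbf L)\mathbf x-(\operatorname{res}f)(\mathbf x_t-\mathbf x).$$

We build two operations from shifts.

*Step.* Let $W$ be affine with $|W|\le1$ on $[-1,1]$. Combining a signal with its shift gives the tag $W(J)f$ and an error of norm at most

$$\|\mathbf e\|+C\|f\|\Delta. \tag{10}$$

*Split.* From a real signal with real tag $f$, $K-1$ shifts produce the tags $f,Jf,\dots,J^{K-1}f$. Suppose that $A$ acts on each $\mathcal R_p$ as a function of $J$ that is holomorphic near $p$. By Hermite interpolation, $A$ is a polynomial in $J$ of degree less than $K$. Its coefficients are at most $C\|A\|$, because $J^0,\dots,J^{K-1}$ are linearly independent. For any number of such $A$, the nodes can therefore form locally a signal with tag $Af$ and error at most

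$$C\|A\|\big(\|\mathbf e\|+\|f\|\Delta\big). \tag{11}$$

**One period.** Let $\omega_1,\dots,\omega_d$, with weights $\mu_1,\dots,\mu_d$, attain (6). Choose $\theta<1$ with $\theta\gamma_m>\gamma$, and set

$$n_k=\big\lfloor\mu_k\big(T-(d+1)(K-1)\big)\big\rfloor,\qquad b_{k,p}=w_{\omega_k}(p)^\theta\ge1,$$

$$A_k=\sum_p\Big(\prod_{l>k}b_{l,p}^{-n_l}\Big)E_p,\qquad f_k=A_kH_0\qquad(0\le k\le d).$$

The sum runs over all distinct poles. The tags $f_k$ are real, $\|f_k\|\le C$, and $f_d=H_0$. By (6), $\|A_0\|\le Ce^{-\theta\gamma_mT}$.

The period starts with $\mathbf y_{jT}$, tagged $H_0$, with error $\mathbf e$. Stage $0$ splits it, applies $A_0$ and takes the real part. By (11), the result has tag $f_0$ and error at most $Ce^{-\theta\gamma_mT}(\|\mathbf e\|+\Delta)$.

Stage $k=1,\dots,d$ uses the *channels* $W=1$, $W=W_h$ for $h\in\omega_k$, and $W=\lambda$ if $m$ is odd. Assign each $p\in P$ to a channel with $|W(p)|=w_{\omega_k}(p)$, choosing $W=1$ whenever this gain is $1$. The stage has three parts.

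1. Split the current signal. For each channel, apply
$$A_W=\sum_{p\text{ assigned to }W}\big(b_{k,p}W(J)^{-1}\big)^{n_k}\Pi_p ,$$
with inverses taken on $\mathcal R_p$. In the channel $W=\lambda$, take the real part.
2. Perform $n_k$ steps with $W$ in all channels simultaneously. The channel $W=1$ only stores its signal, so this takes at most $m$ messages per round.
3. Add the results and take the real part.

The resulting tag is $\sum_{p\in P}b_{k,p}^{n_k}\operatorname{Re}\Pi_pf_{k-1}=f_k$.

If $p$ is assigned to $W\ne1$, then $b_{k,p}<|W(p)|$. If it is assigned to $W=1$, then $b_{k,p}=1$. In both cases $\|A_W\|\le C$.

In a channel $W\ne1$, the tag with $l$ steps remaining is $\sum_pW(J)^{-l}\Pi_pf_k$, summed over the assigned poles, or its real part. This decays geometrically in $l$, since $|W(p)|>1$. The additional terms in (10) therefore sum to at most $C\Delta$. Hence stage $k$ turns an error of norm $\epsilon$ into one of norm at most $C(\epsilon+\Delta)$.

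The stages take at most $T$ rounds in total, and the filter idles in any remaining ones. Their result, $\mathbf y_{(j+1)T}$, has tag $H_0$ and error at most $Ce^{-\theta\gamma_mT}\|\mathbf e\|+C\Delta$. For large $T$ this gives (7). Only the split signals, the channel signals and the held output need to be stored.

For constant data, (7) shows that the filter implements $H$. For an input that is nonzero only at time $s$, apply (7) with reference signal $\mathbf x=\mathbf 0$. Then $\Delta=\|\mathbf x_s\|$ in one period and $\Delta=0$ in all others. This gives (2), with a constant that may depend on $T$. ∎

### Proof of Theorem 1(i)

We use four lemmas. The first relies on the classical Mehler operator [12].

**Lemma 1.** *Let $G$ be a real noncommutative polynomial. The supremum of $\|G(\mathbf L_1,\dots,\mathbf L_n)\|$ over admissible tuples is unchanged if each $\mathbf L_t$ must be the shifted normalized Laplacian of a connected, simple, regular graph.*

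*Proof.* Fix an admissible tuple. For independent standard Gaussian vectors $\boldsymbol\xi,\boldsymbol\xi'\in\mathbb R^N$, define on Gaussian $L^2$

$$(\Gamma_t\varphi)(\boldsymbol\xi)=\mathbb E\big[\varphi\big(-\mathbf L_t\boldsymbol\xi+(\mathbf I-\mathbf L_t^2)^{1/2}\boldsymbol\xi'\big)\,\big|\,\boldsymbol\xi\big].$$

The vector $\boldsymbol\xi$ and the argument of $\varphi$ form an exchangeable pair. So $\Gamma_t$ is a self-adjoint contraction that preserves positivity and constants. On linear functions, $-\Gamma_t$ acts as $\mathbf L_t$. Hence $\|G(\mathbf L_1,\dots,\mathbf L_n)\|\le\|G(-\Gamma_1,\dots,-\Gamma_n)\|$.

Cut $\mathbb R^N$ into $2^{kN}$ equiprobable boxes at the dyadic quantiles of the coordinates, and let $Q_k$ be the conditional expectation on this partition. Then $Q_k\Gamma_tQ_k\to\Gamma_t$ strongly. Products of these contractions also converge strongly, and the norm is lower semicontinuous under strong convergence. On the range of $Q_k$, in the basis of normalized indicators, $Q_k\Gamma_tQ_k$ is a symmetric stochastic matrix. It therefore suffices to treat the negatives of such matrices.

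By continuity, we may assume that their entries are $a_{uv}/D$, with positive integers $a_{uv}$ and a common $D$. For each matrix, take the vertices $(u,\alpha)$ with $\alpha\in\mathbb Z_{2D+1}$. Join $(u,\alpha)$ to $(v,\alpha')$ when $\alpha-\alpha'\in\{\pm1,\dots,\pm a_{uv}\}$. This graph is connected, simple and $2D$-regular. On signals that do not depend on $\alpha$, its matrix $\mathbf L_{\rm n}-\mathbf I$ acts as $-(a_{uv}/D)$. ∎

Thus we may assume (2) for all admissible sequences. The next lemma is a finite-dimensional case of Krein's extension theorem [13].

**Lemma 2.** *Let $\mathbf U,\mathbf V\in\mathbb R^{N\times m}$. If $\mathbf V^\top\mathbf V\preceq\mathbf U^\top\mathbf U$ and $\mathbf U^\top\mathbf V$ is symmetric, then $\mathbf V=\mathbf L\mathbf U$ for some real symmetric contraction $\mathbf L$.*

*Proof.* Append $m$ zero rows to $\mathbf U$, and the rows of $(\mathbf U^\top\mathbf U-\mathbf V^\top\mathbf V)^{1/2}$ to $\mathbf V$. The results satisfy $(\tilde{\mathbf U}+\tilde{\mathbf V})^\top(\tilde{\mathbf U}-\tilde{\mathbf V})=\mathbf 0$. The orthogonal reflection that negates the range of $\tilde{\mathbf U}-\tilde{\mathbf V}$ therefore maps $\tilde{\mathbf U}$ to $\tilde{\mathbf V}$. Take its leading $N\times N$ block. ∎

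The third lemma extracts configurations from an arbitrary filter. Its separation step is a finite-horizon form of the losslessness of $(D,G)$-scaling in robust control [14].

**Lemma 3.** *Suppose that a filter with $m$ messages has robust exponent $\gamma$, and let $0<\beta<\gamma$. There is a constant $C$ such that, for every $n$, some configurations $\omega_0,\dots,\omega_{n-1}$ satisfy*

$$|g_{t,s}(\lambda)|\le Ce^{-\beta(t-s)}\prod_{r=s}^tw_{\omega_r}(\lambda)\qquad(0\le s\le t<n,\ \lambda\in\mathbb C).$$

*Proof.* By (2) and Young's convolution inequality, there is a $C$, independent of $n$, such that every run of the filter satisfies

$$F:=\sum_{t<n}e^{2\beta t}\big(\|\mathbf z_{t+1}\|^2-C^2\|\mathbf x_t\|^2\big)<0,$$

unless $\mathbf x_0=\dots=\mathbf x_{n-1}=\mathbf 0$.

*Separation.* Regard $\mathbf Z=[\mathbf x_0,\dots,\mathbf x_{n-1},\mathbf V_0,\dots,\mathbf V_{n-1}]$ as a free real matrix with any number of rows. Define $\mathbf U_t$ and $\mathbf z_{t+1}$ from it by the rules of the filter. The quantities

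$$F,\qquad\mathbf X_t=\mathbf U_t^\top\mathbf U_t-\mathbf V_t^\top\mathbf V_t,\qquad\mathbf Y_t=\mathbf U_t^\top\mathbf V_t-\mathbf V_t^\top\mathbf U_t$$

are linear in $\mathbf Z^\top\mathbf Z$. Under the normalization $\operatorname{tr}\mathbf Z^\top\mathbf Z=1$, they thus fill a compact convex set.

This set misses the closed convex cone $\{F\ge0,\ \mathbf X_t\succeq\mathbf 0,\ \mathbf Y_t=\mathbf 0\text{ for all }t\}$. Indeed, by Lemma 2 a common point would come from a true run. Then $F\ge0$ forces zero input, and so $\mathbf Z=\mathbf 0$.

Strict separation gives $\alpha\ge0$, matrices $\mathbf D_t\succeq\mathbf 0$ and real skew-symmetric matrices $\mathbf B_t$ such that

$$\alpha F+\sum_{t<n}\operatorname{tr}\big(\mathbf D_t\mathbf X_t+\mathbf B_t^\top\mathbf Y_t\big)<0\qquad\text{for all }\mathbf Z\ne\mathbf 0 .$$

By compactness we may perturb and rescale so that $\alpha=1$ and $\mathbf D_t\succ\mathbf 0$. Now let $\mathbf Z$ have two rows, the real and imaginary parts of a complex row $(x_0,\dots,x_{n-1},\mathbf v_0,\dots,\mathbf v_{n-1})$. We obtain

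$$\sum_{t<n}e^{2\beta t}\big(|z_{t+1}|^2-C^2|x_t|^2\big)+\sum_{t<n}\big(\mathbf u_t\mathbf D_t\mathbf u_t^*-\mathbf v_t\mathbf D_t\mathbf v_t^*+2\operatorname{Re}\mathbf u_t\mathbf B_t\mathbf v_t^*\big)\le0. \tag{12}$$

*Configurations.* Diagonalize

$$\mathbf D_t^{-1/2}\mathbf B_t\mathbf D_t^{-1/2}=\boldsymbol\Omega_t\operatorname{diag}(\mathrm i\tau_{t,1},\dots,\mathrm i\tau_{t,m})\boldsymbol\Omega_t^*,$$

with $\boldsymbol\Omega_t$ unitary. The matrix on the left is real and skew-symmetric. So the $\tau_{t,j}$ consist of $\lfloor m/2\rfloor$ pairs $\pm\cot h$ with $h\in(0,\pi/2]$, and one further zero if $m$ is odd. Let $\omega_t$ list these angles. Since $|W_h(\lambda)|=|\lambda+\mathrm i\cot h|\sin h$,

$$w_{\omega_t}(\lambda)=\max\Big\{1,\ \max_j\frac{|\lambda-\mathrm i\tau_{t,j}|}{(1+\tau_{t,j}^2)^{1/2}}\Big\}. \tag{13}$$

Put $\tilde{\mathbf u}_t=\mathbf u_t\mathbf D_t^{1/2}\boldsymbol\Omega_t$ and $\tilde{\mathbf v}_t=\mathbf v_t\mathbf D_t^{1/2}\boldsymbol\Omega_t$. If $\tilde v_{t,j}=\lambda_{t,j}\tilde u_{t,j}$ for all $j$, then term $t$ of the second sum in (12) equals

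$$\sum_j|\tilde u_{t,j}|^2\big(1+\tau_{t,j}^2-|\lambda_{t,j}-\mathrm i\tau_{t,j}|^2\big). \tag{14}$$

*Extrapolation.* Fix $\lambda\in\mathbb C$. For complex variables $\zeta_r$, set

$$\lambda_{r,j}=\mathrm i\tau_{r,j}+\zeta_r\,\frac{\lambda-\mathrm i\tau_{r,j}}{w_{\omega_r}(\lambda)} .$$

Feed in a unit impulse at time $s$, and define the $\mathbf v_r$ successively by $\tilde v_{r,j}=\lambda_{r,j}\tilde u_{r,j}$. Then $z_{t+1}$ is a polynomial $\Phi(\zeta_s,\dots,\zeta_t)$ of degree at most one in each variable.

If all $|\zeta_r|\le1$, then (14) is nonnegative by (13), and (12) gives $|\Phi|\le Ce^{-\beta(t-s)}$. By the maximum principle, the polynomial $\zeta_s\cdots\zeta_t\,\Phi(1/\zeta_s,\dots,1/\zeta_t)$ obeys the same bound on the unit polydisc. Evaluate it at $\zeta_r=1/w_{\omega_r}(\lambda)$. Since $\Phi(w_{\omega_s}(\lambda),\dots,w_{\omega_t}(\lambda))=g_{t,s}(\lambda)$, the lemma follows. ∎

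**Lemma 4.** *Suppose that a filter implements $H$ on complete graphs. Then no subsequence of the polynomials $\hat H_t=\sum_{s\le t}g_{t,s}$ is uniformly bounded on a connected open set containing $0$ and a pole of $H$.*

*Proof.* Otherwise, Montel's theorem gives a subsequence with a holomorphic limit on that set. The limit agrees with $H$ at the eigenvalues $1/(N-1)$ of large complete graphs, and these accumulate at $0$. By the identity theorem, it agrees with $H$ away from the poles. This is impossible, since it is bounded near a pole. ∎

We now prove (i). Suppose that $\gamma>\gamma_m$, and apply Lemma 3 with $\beta=\gamma_m+3\varepsilon<\gamma$, where $\varepsilon>0$. For each $n$, apply (6) to the empirical distribution of $\omega_0,\dots,\omega_{n-1}$. It gives a pole $p$ with $\sum_{r<n}\log w_{\omega_r}(p)\le n\gamma_m$. Fix a pole that occurs for infinitely many $n$, and consider only those $n$.

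Choose $t$ so that $k=t+1$ minimizes

$$\Sigma_k=\sum_{r<k}\big(\log w_{\omega_r}(p)-\gamma_m-\varepsilon\big),\qquad0\le k\le n .$$

Because $\Sigma_n\le-\varepsilon n$ and $\Sigma_k\ge-(\gamma_m+\varepsilon)k$, we have $t\to\infty$ as $n\to\infty$. Minimality gives

$$\sum_{r=s}^t\log w_{\omega_r}(p)\le(\gamma_m+\varepsilon)(t-s+1)\qquad\text{for all }s\le t .$$

Every gain $w_\omega$ is convex and $1$-Lipschitz, with minimum $w_\omega(0)=1$. On the $\varepsilon$-neighborhood of the segment $[0,p]$, we therefore have $w_\omega(\lambda)\le w_\omega(p)+\varepsilon\le e^\varepsilon w_\omega(p)$. On this neighborhood, Lemma 3 yields $|g_{t,s}|\le Ce^{-\varepsilon(t-s)}$, with $C$ independent of $n$. Summing over $s$ contradicts Lemma 4. ∎

### Proof of Theorem 2

For $m=1$ there is a single configuration, with gain $\max\{1,|\lambda|\}$. This gives (i).

The inequality in (ii) follows from (3) and $|\lambda|=w_{\pi/2}(\lambda)$. If $m\ge K$, use the angle $\vartheta(p)$ for each nonreal $p\in P$. If there are real poles, then either $m$ is odd or one more angle is available, which we set to $\pi/2$. In this configuration every pole has gain $a(p)$.

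For (iii), write $a=a(p)$ and $\vartheta=\vartheta(p)$. By (4) and (8),

$$w_h(p)^2=a^2-(a^2-1)\frac{\sin^2(h-\vartheta)}{\sin^2\vartheta}=1+(a^2-1)\frac{\sin h\,\sin(2\vartheta-h)}{\sin^2\vartheta}. \tag{15}$$

*Lower bound.* Let $h_j=2^{-j-2}\pi$. A pole in class $j$ has $\vartheta/2\le h_j<\vartheta$, so

$$\frac{\sin(\vartheta-h_j)}{\sin\vartheta}\le\frac1{2\cos(\vartheta/2)}\le\frac1{\sqrt2}.$$

Hence $w_{h_j}(p)^2\ge(a^2+1)/2\ge a$, and $\log w_{h_j}(p)\ge\ell_j/2$.

Let $b=\min\{\gamma_\infty,\lfloor m/2\rfloor/S\}$. The numbers $b/\ell_j$ lie in $[0,1]$ and sum to at most $\lfloor m/2\rfloor$. The polytope defined by these constraints has zero–one vertices. So there is a random set of at most $\lfloor m/2\rfloor$ angles that contains each $h_j$ with probability $b/\ell_j$. Pad it with zero angles to obtain a configuration. Then (6) gives $\gamma_m\ge b/2$.

*Upper bound.* In each nonempty class choose $p_j$ with $\log a(p_j)=\ell_j$. We claim that, for every $h$,

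$$\sum_j\frac{\max\{0,\log w_h(p_j)\}}{\ell_j}\le7. \tag{16}$$

Each term is at most $1$, by (3). For $j\ge1$ we have $\vartheta\le\pi/4$, so $a^2\le2$ by Remark 1, and $a^2-1\le a^2\log a^2\le4\log a$. By (15), the term vanishes unless $h<2\vartheta$. In that case $\sin(2\vartheta-h)\le\sin2\vartheta$, and

$$\log w_h(p_j)\le\tfrac12\big(w_h(p_j)^2-1\big)\le(a^2-1)\sin h\cot\vartheta\le4\ell_j\,h/\vartheta .$$

List the angles $\vartheta(p_j)>h/2$ with $j\ge1$ in increasing order. They lie in distinct classes, so the $k$th exceeds $2^{k-3}h$. Their terms sum to at most $\sum_{k\ge1}\min\{1,2^{5-k}\}=6$. Adding class $0$ proves (16).

A gain $w_\omega$ is the maximum of $1$ and $\lceil m/2\rceil$ functions $w_h$. For an optimal $\mu$, it follows that

$$\gamma_mS\le\sum_\omega\mu(\omega)\sum_j\frac{\log w_\omega(p_j)}{\ell_j}\le7\lceil m/2\rceil .\qquad∎$$

### Proof of Theorem 3

Write $\lambda=(\zeta+1/\zeta)/2$ with $|\zeta|=e^u$ and $u\ge0$. Then $a(\lambda)=\cosh u$. Every pole has $u\ge\eta$, and some pole has $u=\eta$.

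*Part (i).* Fix $0<\beta<\gamma$ and $u_1>\eta$, and put $k=t-s$. At $u=0$, the static exponent gives $|g_{t,s}|\le Ce^{-\sigma k}$. At $u=u_1$, Lemma 3 and (3) give $|g_{t,s}|\le Ce^{-\beta k}\cosh^{k+1}u_1$. By Hadamard's three-circles theorem in $\zeta$,

$$|g_{t,s}(\lambda)|\le Ce^{k\chi(u)}\quad(0\le u\le u_1),\qquad\chi(u)=-\sigma+\frac u{u_1}\big(\sigma-\beta+\log\cosh u_1\big).$$

If $\chi(\eta)<0$, then the affine function $\chi$ is negative on some interval $[0,\eta+\varepsilon]$. The $\hat H_t$ would then be uniformly bounded inside an ellipse containing $0$ and a pole, contrary to Lemma 4. So $\chi(\eta)\ge0$. Letting $\beta\uparrow\gamma$ and writing $\kappa=\sigma/\eta$, we get

$$\gamma\le\sigma-(\kappa u_1-\log\cosh u_1)\qquad\text{for all }u_1>\eta .$$

Letting $u_1\to\infty$ shows that $\kappa\le1$. If $\kappa\ge\tanh\eta$, the supremum of the bracket over $u_1>\eta$ is $\Psi(\kappa)$. This proves (9).

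*Part (ii).* Let $\kappa=\sigma/\eta$, take $n$ large, and let $\mathcal T$ be the Chebyshev polynomial of degree $l=\lfloor\kappa n\rfloor$. Then

$$\sinh(lu)\le|\mathcal T(\lambda)|\le e^{lu}\le e^{n\Psi(\kappa)}a(\lambda)^n. \tag{17}$$

We expand $\mathcal T$ in the Bernstein basis of degree $n$. (For $l=n$, the growth $2^n$ of the coefficients is classical [15].) With $X=(1+\lambda)/2$ and $Y=(1-\lambda)/2$, write

$$\mathcal T(\lambda)=\sum_{j=0}^nb_j\binom njX^jY^{n-j}.$$

By (17), this homogeneous polynomial is bounded by $e^{n\Psi(\kappa)}(|X|+|Y|)^n$ on the complex line $X+Y=1$. By homogeneity and continuity, the bound holds on $\mathbb C^2$. Cauchy's estimate on the torus $|X|=j/n$, $|Y|=1-j/n$ gives

$$|b_j|\binom nj\Big(\frac jn\Big)^j\Big(1-\frac jn\Big)^{n-j}\le e^{n\Psi(\kappa)} .$$

The factor multiplying $|b_j|$ is the largest of $n+1$ binomial probabilities, so $|b_j|\le(n+1)e^{n\Psi(\kappa)}$. The discrete Fourier expansion $b_j=\sum_{\xi^{n+1}=1}d_\xi\xi^j$ now yields

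$$\mathcal T(\lambda)=\sum_{\xi^{n+1}=1}d_\xi(\xi X+Y)^n,\qquad\sum_\xi|d_\xi|\le(n+1)^2e^{n\Psi(\kappa)}. \tag{18}$$

Each $\xi X+Y$ is affine in $\lambda$ and bounded by $1$ on $[-1,1]$.

Use the operations from the proof of Theorem 1(ii). Split the state, tagged $H_0$, and apply $A=\mathcal T(J)^{-1}$. Feed the result into each of the $n+1$ channels $\xi X+Y$ and perform $n$ steps. Combine the results with the weights $d_\xi$ and take the real part. This takes $n+K-1$ rounds with $2n+2$ messages each. By (18), the final tag is again $H_0$.

For any $\varepsilon>0$, Cauchy's formula on small circles around the poles and (17) give $\|A\|\le Ce^{-l(\eta-\varepsilon)}$, with $C$ independent of $n$. On a fixed graph with constant input, the combined channels multiply the error by the contraction $\mathcal T(\mathbf L)$. One period thus multiplies its norm by at most

$$Ce^{-l(\eta-\varepsilon)} .$$

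On an arbitrary admissible sequence with zero input, (10), (11) and (18) show that one period multiplies the norm of the state by at most

$$C(n+1)^2e^{n\Psi(\kappa)-l(\eta-\varepsilon)} .$$

An impulse contributes a state that is bounded, uniformly over the graphs, at the end of its period. Define the output as in Theorem 1(ii). For small $\varepsilon$ and large $n$, the filter then implements $H$. Letting $n\to\infty$ and then $\varepsilon\to0$, the two bounds give static and robust exponents tending to $\kappa\eta=\sigma$ and $\kappa\eta-\Psi(\kappa)=\gamma$. ∎
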